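# The laws of speculative knowledge

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The logic of speculative knowledge and awareness is decidable, but it is not closed under substitution. We ask which of its validities are *laws*, that is, remain valid whatever formulas replace their variables. We show that the set of laws is $\Pi^0_1$-complete, so that it has no recursive axiomatization. This holds on all models, and also on $KD45$ and on $S5$ models with awareness introspection. One agent and two nested knowledge operators suffice. The bound on nesting is sharp: on each of the three classes the laws without nested knowledge are decidable, and on the class of all models we axiomatize them. It also follows that no decidable condition singles out the formulas for which speculative knowledge survives all substitutions for variables that the agent is unaware of.

## 1. INTRODUCTION

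*Motivating example.* Van Ditmarsch, French, Velázquez-Quesada and Wáng [13] compare implicit, explicit and speculative knowledge. Agent $i$ speculatively knows $\varphi$, written $K_i\varphi$ here, if $\varphi$ holds in her accessible states however these are altered beyond her awareness. Write $L_i$ for the dual of $K_i$, and $A_i$ for awareness. The following two formulas are valid:

$$\delta := (\neg A_i p \wedge L_i\top) \to L_i\neg p, \qquad\qquad (\neg A_i p \wedge L_i\top) \to L_i\neg A_j p.$$

According to the first, a consistent agent who is unaware of $p$ cannot rule out that $p$ is false. According to the second, she cannot rule out that $j$ is unaware of it too.

The two formulas look alike, but only the second states a general principle. Replace $p$ by $q\vee\neg q$. The agent may be unaware of this formula, and yet no speculation makes it false, so $\delta$ has an invalid instance. The second formula remains valid whatever is put for $p$. We call such a formula a *law*.

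For implicit and explicit knowledge every validity is a law. Speculative knowledge is as expressive as explicit knowledge [13, 14], so one might expect its laws to be captured by a few further schemas. What are the laws of speculative knowledge?

*Our results.* They cannot be effectively listed. We consider three model classes: all models, and the $KD45$ and $S5$ models in which agents know their own awareness. In each case speculation ranges over the class in question, and the number of agents is any fixed positive integer. By *depth* we mean the nesting of knowledge operators.

- The laws of depth at most one are decidable (Theorem 11). On the class of all models, they are axiomatized by adding one schema to normality and the usual awareness axioms (Theorem 18).
- The set of laws is $\Pi^0_1$-complete, already for one-agent formulas of depth two (Theorem 17). This includes single-agent $S5$ with awareness introspection.
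- The axiom **KS** of [13] is meant to permit substitution for variables of which the agent is unaware. Unrestricted substitution of this kind is unsound, and the formulas that permit it form a $\Pi^0_1$-complete set (Corollary 20).

The reason for undecidability is that an agent can speculate about her own awareness. One operator can thus select a set of variables, and a second can quantify over them. These quantifiers commute, which yields a grid. A substitution, having unbounded size, can write a computation on that grid. The main difficulty is that a schema does not know which variables its instances contain. It must force the grid for *every* substitution.

*Overview of the literature.* The models are due to Fagin and Halpern [4], and Halpern [8] axiomatized explicit knowledge. Speculative knowledge and awareness bisimulation come from work of van Ditmarsch and French [12], continued in [13, 14]. What we call laws are also known as schematic validities, or as the substitution core of a logic. They have been studied for public announcement logic [9, 10] and for inquisitive logic [3, 1, 11], but as far as we know not for speculative knowledge. Section 7 gives a comparison.

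## 2. SPECULATIVE KNOWLEDGE AND ITS LAWS

Fix a countably infinite set $P$ of atoms and a finite non-empty set $N$ of agents.

**Definition 1 (Models)** *A model $M=(S,R,\mathcal A,V)$ has a non-empty domain $S$, a valuation $V$, and for all $i\in N$ and $s\in S$ a set of successors $R_i(s)\subseteq S$ and an awareness set $\mathcal A_i(s)\subseteq P$.*

*The class of all models is $\mathsf K$. The class $\mathsf{KD45}$ consists of the models in which every $R_i(s)$ is non-empty and*

$$t\in R_i(s)\ \text{ implies }\ R_i(t)=R_i(s)\ \text{ and }\ \mathcal A_i(t)=\mathcal A_i(s). \tag{I}$$

*The class $\mathsf{S5}$ consists of the reflexive models in $\mathsf{KD45}$. The last two classes are called* introspective.

Throughout, $\mathsf C$ is any one of these three classes. A *state* is a pointed model from $\mathsf C$, and we usually omit the name of the model.

**Definition 2 (Awareness bisimilarity)** *The relations $\sim_Q$, for $Q\subseteq P$, form the largest family such that $s\sim_Q s'$ implies, for all $i$:*

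- **atoms:** *$s$ and $s'$ agree on the truth of the atoms in $Q$;*
- **aware:** *$Q\cap\mathcal A_i(s)=Q\cap\mathcal A_i(s')$;*
- **forth:** *for each $t\in R_i(s)$ there is $t'\in R_i(s')$ with $t\sim_{Q\cap\mathcal A_i(s)}t'$;*
- **back:** *for each $t'\in R_i(s')$ there is $t\in R_i(s)$ with $t\sim_{Q\cap\mathcal A_i(s)}t'$.*

*The bounded relation $\sim^0_Q$ requires only the first two clauses. The relation $\sim^{d+1}_Q$ requires all four, with $\sim^d$ in the last two. We put ${\sim^\infty}={\sim}$ and $\infty-1=\infty$.*

These are equivalence relations, and they become coarser when $Q$ or $d$ decreases.

To *make $i$ aware* (or *unaware*) of a set of atoms is to add it to (or remove it from) her awareness set at every state of the model. Such changes, and changes of the valuation, preserve each of the three classes. The identity relation shows the following.

> **(G)** If $s'$ is obtained from $s$ by changing only the truth and awareness of atoms outside $Q$, then $s'\sim_Q s$.

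**Definition 3 (Language and semantics)** *Formulas are given by*

$$\varphi ::= \top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid A_i\varphi\mid K_i\varphi,$$

*and $L_i\varphi$ abbreviates $\neg K_i\neg\varphi$. The set of atoms occurring in $\varphi$ is $v(\varphi)$. The* depth *$d(\varphi)$ is the maximal nesting of operators $K_i$, where $d(A_i\varphi)=0$. The* speculative successors *of $s$ are*

$$Sp_i(s)=\{\,r \text{ a state} \mid r\sim_{\mathcal A_i(s)}t\text{ for some }t\in R_i(s)\,\}.$$

*We have $s\models A_i\varphi$ iff $v(\varphi)\subseteq\mathcal A_i(s)$, and $s\models K_i\varphi$ iff $r\models\varphi$ for all $r\in Sp_i(s)$.*

For $\mathsf C=\mathsf K$ this is the logic $\mathsf L^S$ of [13]. The language $\mathcal L^\Box$ of implicit knowledge has the ordinary box $\Box_i$ for $R_i$ instead of $K_i$. The language of explicit knowledge has instead an operator meaning $A_i\varphi\wedge\Box_i\varphi$.

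**Definition 4 (Law)** *A* substitution *$\sigma$ maps atoms to formulas. The formula $\sigma\varphi$ results from replacing every occurrence of each $p$ by $\sigma p$. A formula $\varphi$ is a* law *of $\mathsf C$ if every $\sigma\varphi$ is valid on $\mathsf C$. It is* realizable *if some $\sigma\varphi$ is satisfiable in $\mathsf C$.*

Thus $\neg\varphi$ is a law iff $\varphi$ is not realizable. For clarity, we call the atoms being replaced *letters*.

**Proposition 5** *In the languages of implicit and of explicit knowledge, validity on $\mathsf C$ is closed under substitution.*

PROOF. Given $M$ and $\sigma$, define $M^\sigma$ on the same frame. Let $p$ be true where $\sigma p$ is true in $M$, and let $i$ be aware of $p$ at $t$ iff $v(\sigma p)\subseteq\mathcal A_i(t)$. Then $M^\sigma\in\mathsf C$, and by induction $(M^\sigma,t)\models\varphi$ iff $(M,t)\models\sigma\varphi$. ∎

## 3. AMALGAMATION AND DECIDABILITY

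This section adapts familiar tools from uniform interpolation [15, 6]. Its last result is an effective form of the expressivity result of [13, 14]. We give proofs because we need these precise statements for all three classes.

**Lemma 6 (Amalgamation)** *Let $d\le\infty$. If $s\sim^d_{X\cap Y}s'$, there is a state $r$ with $r\sim_X s$ and $r\sim^d_Y s'$.*

PROOF. By taking a disjoint union, assume that $s$ and $s'$ lie in one model. A *node* is a tuple $n=(t,Q,t',Q',e)$ with $t,t'$ in that model and $t\sim^e_{Q\cap Q'}t'$. We speak of its left and right *component* ($t$, $t'$), its left and right *vocabulary* ($Q$, $Q'$), and its *counter* $e$.

The atoms true at $n$ are those of $Q$ true at $t$ and those of $Q'$ true at $t'$. Put

$$\mathcal A_i(n)=(Q\cap\mathcal A_i(t))\cup(Q'\cap\mathcal A_i(t')).$$

By **atoms** and **aware**, $n$ agrees with each component on the corresponding vocabulary, both in truth and in awareness. Successors are defined as follows.

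- If $e>0$, then $R_i(n)$ consists of all nodes $(u,\,Q\cap\mathcal A_i(t),\,u',\,Q'\cap\mathcal A_i(t'),\,e-1)$ with $u\in R_i(t)$ and $u'\in R_i(t')$.
- If $e=0$, it consists of the nodes $(u,\,Q\cap\mathcal A_i(t),\,u,\,\emptyset,\,0)$ with $u\in R_i(t)$.

In the first case the new vocabularies intersect in $Q\cap Q'\cap\mathcal A_i(t)$. So every $u\in R_i(t)$ is the left component of a member of $R_i(n)$, and if $e>0$, every $u'\in R_i(t')$ is the right component of one. Linking nodes to their components, for all subsets of the respective vocabularies, therefore shows that $n\sim_Q t$ and $n\sim^e_{Q'}t'$. For $\mathsf K$, take $r=n_0:=(s,X,s',Y,d)$.

For the introspective classes we unravel. The states are the paths $n_0i_1n_1\cdots i_kn_k$ with $n_j\in R_{i_j}(n_{j-1})$ and no two consecutive agents equal. If a path $\pi$ does not end in an $i$-step, its *$i$-cell* consists of its extensions $\pi\,i\,n$, together with $\pi$ itself in the case of $\mathsf{S5}$. This cell is the set of $i$-successors of $\pi$ and of each $\pi\,i\,n$. A path takes its valuation and awareness from its last node, except that $\mathcal A_i(\pi\,i\,n):=\mathcal A_i(\pi)$. The resulting model is in $\mathsf C$.

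The exception preserves agreement with the components of $n$. Indeed, each vocabulary of $n$ is contained in $\mathcal A_i(\pi)$ and, by (I), in the $i$-awareness of the corresponding component.

To check **forth** and **back** for $i$, let $\pi$ as above end in $(t,Q,t',Q',e)$. By (I), the left components of $\pi$ and of each $\pi\,i\,n$ have successor set $R_i(t)$ and awareness set $\mathcal A_i(t)$. The left components in the cell are exactly the members of $R_i(t)$, and their vocabularies contain $Q\cap\mathcal A_i(t)$. If $e>0$, the same holds on the right, and all counters in the cell are at least $e-1$. So the previous links work again, and the path $n_0$ is the required state. ∎

**Lemma 7 (Invariance)** *If $v(\varphi)\subseteq Q$, $d(\varphi)\le d$ and $s\sim^d_Q s'$, then $s\models\varphi$ iff $s'\models\varphi$.*

PROOF. By induction on $\varphi$. Only the case $L_i\psi$ needs an argument. Suppose $r\models\psi$ and $r\sim_{\mathcal A_i(s)}t\in R_i(s)$. By **forth** and **aware**, some $t'\in R_i(s')$ satisfies $t'\sim^{d-1}_{\mathcal A_i(s')\cap Q}r$. Lemma 6 gives $r'$ with $r'\sim_{\mathcal A_i(s')}t'$ and $r'\sim^{d-1}_Q r$. Then $r'\in Sp_i(s')$, and $r'\models\psi$ by induction. The converse is symmetric. ∎

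**Corollary 8** *If $v(\varphi)\subseteq\mathcal A_i(s)$, then $s\models K_i\varphi$ iff all members of $R_i(s)$ satisfy $\varphi$.*

**Proposition 9** *Validity on $\mathsf C$ is decidable. Hence the realizable formulas are recursively enumerable.*

PROOF. Satisfiability of $\mathcal L^\Box$ formulas is decidable. Expand each $A_i\varphi$ into a conjunction of formulas $A_ip$. Then replace $A_ip$ by a fresh atom $a_{i,p}$, or by $\Box_ia_{i,p}$ in the introspective classes. This reduces the problem to ordinary multi-agent $K$, $KD45$ or $S5$, which are decidable [5]. It remains to translate effectively into $\mathcal L^\Box$.

For finite $Q$ and $d$, define finite sets $H^d_Q\subseteq\mathcal L^\Box$ as follows. A member of $H^0_Q$ is a conjunction deciding $p$ and $A_ip$ for all $p\in Q$ and $i\in N$. A member of $H^{d+1}_Q$ consists of a member of $H^0_Q$, saying that $Q\cap\mathcal A_i(s)=Q_i$, conjoined with one of $\Diamond_i\chi$ and $\neg\Diamond_i\chi$ for each $i$ and each $\chi\in H^d_{Q_i}$. By induction, the satisfiable members of $H^d_Q$ define exactly the classes of $\sim^d_Q$.

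Suppose $\psi$ has been translated to $\psi'$. Let $Q=v(\psi)$ and $d=d(\psi)$. Then $L_i\psi$ is equivalent to the disjunction of the formulas

$$\bigwedge_{p\in X}A_ip\ \wedge\bigwedge_{p\in Q\setminus X}\neg A_ip\ \wedge\ \Diamond_i\chi,$$

over all $X\subseteq Q$ and $\chi\in H^d_X$ such that $\chi\wedge\psi'$ is satisfiable. From left to right this is immediate. Conversely, let $s$ satisfy a disjunct, let $t\in R_i(s)$ satisfy $\chi$, and let $r\models\chi\wedge\psi'$. Then $t\sim^d_{\mathcal A_i(s)\cap Q}r$, and Lemmas 6 and 7 give a member of $Sp_i(s)$ satisfying $\psi$. ∎

## 4. LAWS OF DEPTH ONE

Without nested knowledge, finitely many substitutions suffice.

**Proposition 10** *From a formula $\varphi$ of depth at most one we can compute a finite set of substitutions such that, if $\varphi$ is realizable, one of them makes it satisfiable.*

PROOF. Let $s\models\sigma\varphi$ and $\Lambda=v(\varphi)$. Partition $v(\sigma\varphi)$ into *blocks*, according to membership in the sets $v(\sigma p)$ for $p\in\Lambda$ and $\mathcal A_i(s)$ for $i\in N$. There are at most $2^{|\Lambda|+|N|}$ blocks.

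A *pattern* $e$ assigns a set of blocks to each agent. The pattern $e_r$ of a state $r$ assigns to $j$ the blocks contained in $\mathcal A_j(r)$. Let $r^e$ result from $r$ by making each $j$ aware of the blocks in $e(j)\setminus e_r(j)$ and unaware of those in $e_r(j)\setminus e(j)$. Then $r^e$ has pattern $e$, and $r^{e_r}=r$.

A *table* is a map $f$ from patterns to subsets of $\Lambda$ such that whether $p\in f(e)$ depends only on the restriction of $e$ to the blocks inside $v(\sigma p)$. By (G) and Lemma 7, every state $r$ has a table

$$f_r(e)=\{p\in\Lambda\mid r^e\models\sigma p\}.$$

Take an atom $q_\beta$ for each block and an atom $q_f$ for each table. Put $\sigma'p=\bigvee_f(q_f\wedge\chi_{f,p})$. Here $\chi_{f,p}$ is a Boolean combination of the formulas $A_jq_\beta$ with $\beta\subseteq v(\sigma p)$, containing all of them, which expresses $p\in f(e)$ when $A_jq_\beta$ is read as $\beta\in e(j)$. Up to the names of atoms, $\sigma'$ is determined by the number of blocks and by which of them lie inside each $v(\sigma p)$. So it belongs to a finite set computable from $\varphi$. We show that $\sigma'\varphi$ is satisfiable.

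Say that a state has *label* $(f,e)$ if $q_f$ is the only true table atom, all agents are aware of all table atoms, and $j$ is aware of $q_\beta$ iff $\beta\in e(j)$. For $\chi$ of depth zero over $\Lambda$,

$$\text{a state labelled }(f_r,e)\text{ satisfies }\sigma'\chi\quad\text{iff}\quad r^e\models\sigma\chi. \tag{$*$}$$

Build a model over the new atoms, with a root $s'$ labelled $(f_s,e_s)$. For each $i$ and each pair $(f_r,e_r)$ with $r\in Sp_i(s)$, give $s'$ a new $i$-successor with that label. In the introspective classes, shrink $e_r(i)$ in this label to its subset $e_s(i)$. For $\mathsf{S5}$, also make $s'$ its own successor. Each new $i$-successor has the same $i$-successors as $s'$, and is its own only successor for the other agents. This model is in $\mathsf C$.

By (G), the members of $Sp_i(s')$ carry exactly the labels $(f_r,e)$ such that $r\in Sp_i(s)$ and $e$ agrees with $e_r$ on the blocks inside $\mathcal A_i(s)$. The other blocks are disjoint from $\mathcal A_i(s)$, so for these labels $r^e\in Sp_i(s)$. Every $r\in Sp_i(s)$ arises in this way, with $e=e_r$. By $(*)$, $s'\models K_i\sigma'\chi$ iff $s\models K_i\sigma\chi$. Together with $(*)$ for the root, this gives $s'\models\sigma'\varphi$. ∎

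**Theorem 11** *The laws of $\mathsf C$ of depth at most one are decidable.*

PROOF. By Propositions 9 and 10. ∎

## 5. LAWS OF DEPTH TWO

In this section we fix one agent and omit her index. Substitutions may mention the other agents, if there are any.

### 5.1 Tilings and formulas

**Definition 12 (Tiling)** *A* tiling system *$D$ consists of a finite set $T$ of tiles, relations $Hor,Ver\subseteq T^2$, and a tile $g_0$. A* tiling *is a map $\tau:\mathbb N^2\to T$ with $\tau(0,0)=g_0$ such that, for all $m,n$,*

$$(\tau(m,n),\tau(m+1,n))\in Hor,\qquad(\tau(m,n),\tau(m,n+1))\in Ver.$$

*It is* eventually constant *if, for some $B\ge1$, always $\tau(m,n)=\tau(\min(m,B),\min(n,B))$.*

**Lemma 13** *From a deterministic Turing machine we can compute a tiling system that has an eventually constant tiling if the machine accepts the empty input, and no tiling if it rejects it.*

PROOF. This is the usual encoding (see [2]). Assume that the tape is one-way, that the head never leaves it, and that an accepting configuration repeats forever. A tile lists the contents of three adjacent cells, including the machine state where the head is present, with $\#$ standing to the left of the first cell. It may carry a flag for the bottom row, in which case its third cell is blank. Tiles mentioning the rejecting state are omitted.

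Horizontal neighbours overlap in two cells and agree on the flag. The upper of two vertical neighbours is unflagged, starts with $\#$ iff the lower one does, and has the middle cell that the machine computes from the lower triple. The tile $g_0$ is the flagged beginning of the initial configuration. The rows of any tiling then spell out the run, and a run that does not reject gives a tiling. For an accepting run this tiling is eventually constant. ∎

We use four *coordinates* $x_0,x_1,y_0,y_1$, with indices read modulo 2. Think of them as naming an even and an odd column, and an even and an odd row. The *partner* $\bar c$ of a coordinate $c$ is given by $\bar x_a=x_{a+1}$ and $\bar y_b=y_{b+1}$. The set $\Lambda$ consists of the following letters, each with a *support*.

| Letter | Support | Intended role |
|---|---|---|
| $c$, for each coordinate $c$ | $\{c\}$ | tests awareness of $c$ |
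| $\mathit{next}_c$, for each coordinate $c$ | $\{c,\bar c\}$ | $c$ comes right after $\bar c$ |
| $g^{a,b}$, for $g\in T$ and $a,b\in\{0,1\}$ | $\{x_a,y_b\}$ | tile $g$ lies at $(x_a,y_b)$ |

Let $\Lambda_c$ consist of the letters whose support omits $c$, and put

$$E=\bigwedge_{p\in\Lambda}\neg Ap,\qquad F=\bigwedge_{p\in\Lambda}Ap,\qquad F_c=\neg F\wedge\bigwedge_{p\in\Lambda_c}Ap.$$

Let $\theta$ be the propositional formula which says, for all $a,b$, that exactly one of the letters $g^{a,b}$ is true, and that

$$\begin{aligned}&\neg(\mathit{next}_{x_{a+1}}\wedge g^{a,b}\wedge h^{a+1,b})&&\text{for }(g,h)\notin Hor,\\&\neg(\mathit{next}_{y_{b+1}}\wedge g^{a,b}\wedge h^{a,b+1})&&\text{for }(g,h)\notin Ver.\end{aligned}$$

**Definition 14 (Tiling formula)** *The formula $\Phi_D$ is the conjunction of the following, where $c$ ranges over the coordinates.*

1. $E$
2. $L(F\wedge KF\wedge Lg_0^{0,0})$
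3. $KK\theta$
4. $K(E\to LF_c)$
5. $K\big((F_c\wedge LF)\to L(F\wedge\mathit{next}_c)\big)$
6. $K\big((F\wedge\mathit{next}_c)\to K\mathit{next}_c\big)$, *included only if $\mathsf C$ is introspective.*

This formula has depth two. Conjunct 5 lets us advance one coordinate while keeping the other three. A substitution could make it vacuous by hiding variables in the letters so that $F_c$ never holds where we need it. Conjunct 4 and the subformula $KF$ of conjunct 2 prevent this.

### 5.2 From tilings to substitutions

**Proposition 15** *If $D$ has an eventually constant tiling, then $\Phi_D$ is realizable.*

PROOF. Let $\tau$ and $B$ be as in Definition 12, and take fresh atoms $W=\{w_0,\dots,w_B\}$. Let $M$ have domain $\{0,\dots,B\}$ and universal relations. Let $w_k$ be true exactly at $k$, and let every awareness set be $W$. Then $M$ belongs to all three classes. Put $s=(M,0)$.

Call the members of $Sp(s)$ *good*. They are the states that are $\sim_W$ related to a state of $M$. So if $r$ is good, then:

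- $W\subseteq\mathcal A(r)$, and all speculative successors of $r$ are good;
- each successor of $r$ satisfies exactly one $w_k$, and every $k\le B$ occurs;
- changing the truth or awareness of coordinates leaves $r$ good.

The *value* of coordinate $c$ at a state is the least $k<B$ such that $L(w_k\wedge c)$ holds there, or $B$ if there is none. Let $\langle c=k\rangle$ be a formula over $W\cup\{c\}$ saying that this value is $k$.

For good $r$, let $r[c:=k]$ result from making the agent aware of $c$ and making $c$ true exactly where $w_k$ is true. By Corollary 8, $c$ has value $k$ at this state. Since $r[c:=k]\sim_{P\setminus\{c\}}r$, the other coordinates keep their values.

Define $\sigma c=c$ and, with $m,n$ ranging over $\{0,\dots,B\}$,

$$\begin{aligned}\sigma g^{a,b}&=\bigvee_{\tau(m,n)=g}\big(\langle x_a=m\rangle\wedge\langle y_b=n\rangle\big),\\ \sigma\mathit{next}_c&=\bigvee_m\big(\langle\bar c=m\rangle\wedge\langle c=\min(m+1,B)\rangle\big).\end{aligned}$$

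Add tautological conjuncts where necessary, so that the coordinates occurring in $\sigma p$ are exactly the support of $p$. At a good state, $\sigma E$, $\sigma F$ and $\sigma F_c$ then say that the agent is aware of, respectively, no coordinate, all four coordinates, and exactly the three other than $c$. We check the conjuncts of $\sigma\Phi_D$ at $s$.

1. We have $\mathcal A(s)=W$.
2. Let $t$ result from $s$ by setting all four coordinates to $0$. It is good and satisfies $\sigma F$, and it satisfies $K\sigma F$ by Corollary 8. It is its own successor and satisfies $\sigma g_0^{0,0}$.
3. Since $\tau$ is a tiling with bound $B$, the formula $\sigma\theta$ holds whatever the values of the coordinates are.
4. Let $t$ be good and satisfy $\sigma E$. Take a successor, and make the agent unaware of $c$ and aware of the other coordinates. By (G) the result is in $Sp(t)$, and it satisfies $\sigma F_c$.
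5. Let $t$ be good and satisfy $\sigma F_c$, and let $r\in Sp(t)$ satisfy $\sigma F$. Let $m$ be the value of $\bar c$ at $r$. As $c\notin\mathcal A(t)$, the state $r[c:=\min(m+1,B)]$ is in $Sp(t)$. It satisfies $\sigma(F\wedge\mathit{next}_c)$.
6. Let $t$ be good and satisfy $\sigma(F\wedge\mathit{next}_c)$. By (I), every $u\in R(t)$ has $Sp(u)=Sp(t)$, and so gives the coordinates the same values as $t$. Corollary 8 yields $t\models K\sigma\mathit{next}_c$. ∎

### 5.3 From substitutions to tilings

**Proposition 16** *If $\Phi_D$ is realizable, then $D$ has a tiling.*

PROOF. Let $s\models\sigma\Phi_D$, for an arbitrary substitution $\sigma$. Write $r|X$ for the result of making the agent unaware of all atoms outside $X$. By (G), $r|X\sim_X r$. Put

$$Z=\bigcup_{p\in\Lambda}v(\sigma p),\qquad W=\mathcal A(s),\qquad X_c=W\cup\bigcup_{p\in\Lambda_c}v(\sigma p).$$

By Lemma 7 we may replace $s$ by $s|Z$, so assume $W\subseteq Z$. The formula $\sigma F$ says that the agent is aware of all of $Z$. By conjunct 1, $W\subsetneq X_c$.

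By conjunct 2 and Corollary 8, there is $t\in Sp(s)$ such that the agent is aware of $Z$ at $t$ and at all its successors, and some $\omega\in R(t)$ satisfies $\sigma g_0^{0,0}$.

Let $\Omega$ consist of the states $r\sim_W\omega$ such that $Z\subseteq\mathcal A(r)$ and, if $\mathsf C$ is introspective, $r\in R(r)$. Then $\omega\in\Omega$. We prove three claims, for each coordinate $c$.

- **(a)** Every state $r\sim_W\omega$ satisfies $\sigma\theta$.
- **(b)** Every state with awareness set $X_c$ satisfies $\sigma F_c$.
- **(c)** For each $r\in\Omega$ there is $r'\in\Omega$ with $r'\sim_{X_c}r$ and $r'\models\sigma\mathit{next}_c$.

**Claims (a) and (b).** The state $t|W$ is in $Sp(s)$ and has awareness set $W$. Its speculative successors are the states that are $\sim_W$ related to a successor of $t$. So (a) follows from conjunct 3.

Like $s$, the state $t|W$ satisfies $\sigma E$. By conjunct 4, some $r\in Sp(t|W)$ satisfies $\sigma F_c$. The agent is aware of $W$ at all successors of $t$, and hence at $r$. Therefore $X_c\subseteq\mathcal A(r)$, whereas $Z\not\subseteq\mathcal A(r)$. It follows that $Z\not\subseteq X_c$, which gives (b).

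**Claim (c) for $\mathsf K$.** Let $r\in\Omega$. Using disjoint copies of the models involved, form a new state $t'$ with

$$\mathcal A(t')=X_c,\qquad R(t')=\{r\}\cup\{\,u|W : u\in R(t)\,\}.$$

Its valuation, and the awareness and successors of the other agents, are those of $t$. Since $r\sim_W\omega$ and $u|W\sim_W u$, we have $t'\sim_W t$, so $t'\in Sp(s)$. By (b), $t'\models\sigma F_c$, and $r$ witnesses $t'\models L\sigma F$.

Conjunct 5 gives a state $r'\models\sigma(F\wedge\mathit{next}_c)$ that is $\sim_{X_c}$ related to a member of $R(t')$. By **aware**, the agent is aware of $X_c$ at that member. Since $X_c\not\subseteq W$, it is none of the states $u|W$. Hence $r'\sim_{X_c}r$, and $r'\in\Omega$.

**Claim (c) for the introspective classes.** The class $Sp(s)$ is closed under $\sim_W$. By (I) and **forth**, it is also closed under taking successors. Thus it contains $\omega$, and hence all of $\Omega$.

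Let $r\in\Omega$. Then $r|X_c$ is in $Sp(s)$ and satisfies $\sigma F_c$ by (b). Since $r\in R(r)$, it has $r$ as a speculative successor, so it satisfies $L\sigma F$. Conjunct 5 gives a state $r''\models\sigma(F\wedge\mathit{next}_c)$ and some $u\in R(r)$ with

$$r''\sim_{X_c}u|X_c\sim_{X_c}u.$$

As $u\in Sp(s)$, also $r''\in Sp(s)$. By (I), $r\in R(u)$. Since $X_c\subseteq\mathcal A(r'')$, **back** gives $r'\in R(r'')$ with $r'\sim_{X_c}r$. Conjunct 6, applied to $r''$, gives $r'\models\sigma\mathit{next}_c$. By (I) again, $r'\in\Omega$.

**The grid.** We now construct states $\omega_{m,n}$ such that, for all $m,n\geq 0$,

$$\omega_{m,n}\sim_{X_{x_{m+1}}}\omega_{m+1,n},\qquad\omega_{m,n}\sim_{X_{y_{n+1}}}\omega_{m,n+1}.$$

Put $\omega_{0,0}=\omega$. Repeated use of (c) gives the two axes, with $\omega_{m,0}\models\sigma\mathit{next}_{x_m}$ and $\omega_{0,n}\models\sigma\mathit{next}_{y_n}$ for $m,n\ge1$.

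The other states are obtained by induction on $m+n$. Given $\omega_{m,n}$ and its two neighbours, we have

$$\omega_{m,n+1}\sim_{X_{x_{m+1}}\cap X_{y_{n+1}}}\omega_{m+1,n},$$

and Lemma 6 supplies $\omega_{m+1,n+1}$.

All these states are $\sim_W$ related to $\omega$, so they satisfy $\sigma\theta$ by (a). Let $\tau(m,n)$ be the unique tile $g$ with $\omega_{m,n}\models\sigma g^{m,n}$, reading superscripts modulo 2. Then $\tau(0,0)=g_0$.

By Lemma 7, a step along $\sim_{X_c}$ preserves $\sigma p$ whenever the support of $p$ omits $c$. Let $g=\tau(m,n)$ and $h=\tau(m+1,n)$. Then $\omega_{m+1,n}$ satisfies:

- $\sigma\mathit{next}_{x_{m+1}}$, which is preserved vertically from $\omega_{m+1,0}$;
- $\sigma g^{m,n}$, which is preserved from $\omega_{m,n}$, because $x_{m+1}\notin\{x_m,y_n\}$;
- $\sigma h^{m+1,n}$, by definition.

So $\sigma\theta$ gives $(g,h)\in Hor$. The vertical condition is symmetric. ∎

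### 5.4 Undecidability

**Theorem 17** *For each of $\mathsf K$, $\mathsf{KD45}$ and $\mathsf{S5}$ (as in Definition 1), the set of laws is $\Pi^0_1$-complete. So is the set of one-agent laws of depth two.*

PROOF. Membership follows from Proposition 9. For a machine $\mathcal T$, let $\Phi(\mathcal T)$ be the tiling formula of the system given by Lemma 13. By Propositions 15 and 16, it is realizable if $\mathcal T$ accepts, and not realizable if $\mathcal T$ rejects.

We finish with the standard argument for effective inseparability. Given a machine $\mathcal E$, the recursion theorem effectively provides a machine $\mathcal T$ that interleaves two tasks. It simulates $\mathcal E$, and accepts if $\mathcal E$ halts. It also enumerates the realizable formulas, and rejects if $\Phi(\mathcal T)$ appears.

This machine never rejects, for otherwise $\Phi(\mathcal T)$ would be both realizable and not realizable. So if $\mathcal E$ halts, then $\mathcal T$ accepts and $\Phi(\mathcal T)$ is realizable. If $\mathcal E$ does not halt, the enumeration continues forever without producing $\Phi(\mathcal T)$. Hence $\neg\Phi(\mathcal T)$ is a law iff $\mathcal E$ does not halt. ∎

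## 6. AXIOMATIZATION

Let $\mathbf B$ be the system for speculative knowledge of [13, Table 3] without the axiom **KS**. It consists of propositional logic, distribution and necessitation for each $K_i$, and the awareness axioms

$$\begin{gathered}A_i\top,\qquad A_i\neg\varphi\leftrightarrow A_i\varphi,\qquad A_i(\varphi\wedge\psi)\leftrightarrow(A_i\varphi\wedge A_i\psi),\\ A_iK_j\varphi\leftrightarrow A_i\varphi,\qquad A_iA_j\varphi\leftrightarrow A_i\varphi.\end{gathered}$$

The second formula of the introduction generalizes to the schema

$$\Big(A_i\varphi\wedge\bigwedge_k\neg A_i\psi_k\wedge L_i(\varphi\wedge\chi)\Big)\to L_i\Big(\varphi\wedge\chi\wedge\bigwedge_k\neg A_j\psi_k\Big).\tag{U}$$

Here the conjunctions have any finite length, $j$ may equal $i$, and $\chi$ is a Boolean combination of formulas $A_l\xi$ with $l\ne j$.

**Theorem 18 (Soundness and completeness at depth one)** *A formula of depth at most one is a law of $\mathsf K$ iff it is derivable in $\mathbf B+\mathrm U$.*

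PROOF. To see that U is valid, take a witness for $L_i(\varphi\wedge\chi)$ at $s$ and make $j$ unaware of everything outside $\mathcal A_i(s)$. By (G) and Lemma 7, the result witnesses the consequent. The system $\mathbf B$ is sound because $K_i$ is the box of $Sp_i$. Derivability is closed under substitution, so all theorems are laws.

Conversely, let $\varphi$ be consistent and of depth at most one. We show that it is realizable. By the awareness axioms, assume that awareness operators are applied only to letters. Let $\Lambda=v(\varphi)$. A *type* is a conjunction deciding $p$ and $A_jp$ for all $p\in\Lambda$ and $j\in N$. Take a maximal consistent set $\Gamma\ni\varphi$, let $\alpha_0$ be the type it contains, and put

$$I_i=\{p\in\Lambda\mid A_ip\in\Gamma\},\qquad T_i=\{\alpha\text{ a type}\mid L_i\alpha\in\Gamma\}.$$

For $\alpha\in T_i$ and $J\subseteq N$, one use of U for each member of $J$ gives a type $\alpha^J\in T_i$, with $\alpha^\emptyset=\alpha$, such that:

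- it agrees with $\alpha$ on the truth and awareness of the letters in $I_i$;
- it agrees with $\alpha$ on the awareness of the agents outside $J$;
- it makes the agents in $J$ unaware of all letters outside $I_i$.

Take fresh atoms $u_i$ for $i\in N$, and fresh *markers* $q_0$ and $q_{i,\alpha}$ for $\alpha\in T_i$. Choose $\sigma p$ of depth zero, containing exactly $p$, the markers, and those $u_i$ with $p\notin I_i$, so that the following holds. When $q_0$ is the only true marker, $\sigma p$ has the truth value of $p$ in $\alpha_0$. When $q_{i,\alpha}$ is the only true marker, it has the truth value of $p$ in $\alpha^J$, where $J$ is the set of agents unaware of $u_i$. This is possible because, for $p\in I_i$, that value does not depend on $J$.

Build a root at which only $q_0$ is true and each $i$ is aware of all atoms but $u_i$. For each $\alpha\in T_i$ add an $i$-successor at which only $q_{i,\alpha}$ is true, and at which each agent is unaware of just the letters prescribed by $\alpha$. The root satisfies $\sigma\alpha_0$. The types whose $\sigma$-instances hold at its speculative $i$-successors are exactly the $\alpha^J$, that is, exactly the members of $T_i$. For $\chi$ of depth zero, $K_i\chi\in\Gamma$ iff all members of $T_i$ entail $\chi$. Hence the root satisfies $\sigma\varphi$. ∎

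No such result is possible one level higher.

**Corollary 19** *Every recursively enumerable set of validities of $\mathsf C$ that is closed under substitution omits a one-agent law of depth two.*

PROOF. All its members are laws. If it omitted no one-agent law of depth two, these laws would be recursively enumerable, contrary to Theorem 17. ∎

We turn to the axiom **KS** of [13], which is $K_i\varphi\to(\neg A_ip\to K_i\varphi[p\backslash\psi])$.

**Example 1** As printed in [13], **KS** requires $p\notin v(\varphi)$. It is then a tautology, so the system is just $\mathbf B$. It cannot derive the validity $\delta$ of the introduction, which is not a law.

If the condition is dropped, or replaced by $p\notin v(\psi)$, the axiom is unsound. Take $\varphi=\delta$ and $\psi=q\vee\neg q$, and consider a single reflexive state with empty awareness sets. There $K_i\delta$ and $\neg A_ip$ are true, but $K_i\delta[p\backslash\psi]$ is false.

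One might look for the exact side condition on $\varphi$. Following the simultaneous form in which **KS** is used in [13, Lemma 30], call $\varphi$ *safe* if, for every substitution $\sigma$, the formula

$$\Big(K_i\varphi\wedge\bigwedge_{p\in v(\varphi)}\neg A_ip\Big)\to K_i\sigma\varphi$$

is valid.

**Corollary 20** *For each of the three classes, the set of safe formulas is $\Pi^0_1$-complete.*

PROOF. Membership follows from Proposition 9. Laws are clearly safe. Suppose that $\varphi$ is valid but not a law, say $r\not\models\sigma\varphi$. Take $s$ with $\mathcal A_i(s)=\emptyset$ and $r\in Sp_i(s)$. For $\mathsf K$, add a new root above $r$. For the other classes any $s$ with $\mathcal A_i(s)=\emptyset$ will do, since all states of serial models are $\sim_\emptyset$ related. This $s$ shows that $\varphi$ is not safe.

So a valid formula is safe iff it is a law. Mapping valid formulas to themselves and all others to $\delta$ is computable by Proposition 9, and reduces the laws to the safe formulas. ∎

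## 7. RELATED WORKS

The closest works are [13] and its journal version [14], which also treats equivalence relations with awareness introspection. They study bisimulation, expressivity and the axiomatization of ordinary validity. Theorem 17 does not obstruct such axiomatizations, since these may have axioms that are restricted to atoms. Example 1 concerns only the text of [13], and we make no claim about the systems in [14].

Holliday, Hoshi and Icard [10] answered a question of van Benthem by proving schematic validity decidable for public announcement logic, for finitely many fully introspective agents and for infinitely many arbitrary agents. In [9] they axiomatized it for infinitely many agents. Like public announcements, speculative knowledge can be translated away into a static modal language. Theorem 17 shows that its laws behave very differently.

The schematic fragment of inquisitive logic is Medvedev's logic [3]. This was recently shown to be undecidable by Almeida and Knudstorp [1], and $\Pi^0_1$-complete by Pawlowski [11]. So ours is not the first decidable logic with undecidable laws. Our proof does not use these results, and it locates the exact depth at which undecidability begins.

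The product in Lemma 6 and the translation in Proposition 9 follow the bisimulation approach to uniform interpolation [15]; for multi-agent introspective logics without awareness, see [6]. Building a grid from commuting relations is a standard method in many-dimensional modal logic [7]. What is particular to awareness is the way in which conjuncts 1, 2, 4 and 5 force suitable relations under an unknown substitution.

## 8. CONCLUSIONS AND FURTHER WORK

On all models, and on $KD45$ and $S5$ models with awareness introspection, the laws of speculative knowledge are decidable at depth one and not recursively enumerable at depth two. The laws of explicit knowledge are decidable on the same classes. The two notions have the same expressive power, but only for explicit knowledge can the general principles be listed.

We have not treated $KD45$ and $S5$ without awareness introspection, nor axiomatized the laws of depth one for the introspective classes. Our reduction also uses a number of letters that grows with the tiling system. We leave open whether a fixed number of letters suffices for undecidability.

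## REFERENCES

[1] R. N. Almeida and S. B. Knudstorp. Medvedev logic is undecidable. arXiv:2609.13359, 2026.

[2] E. Börger, E. Grädel, and Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.

[3] I. Ciardelli and F. Roelofsen. Inquisitive logic. *Journal of Philosophical Logic*, 40(1), 2011.

[4] R. Fagin and J. Y. Halpern. Belief, awareness, and limited reasoning. *Artificial Intelligence*, 34(1):39–76, 1988.

[5] R. Fagin, J. Y. Halpern, Y. Moses, and M. Y. Vardi. *Reasoning about Knowledge*. MIT Press, 1995.

[6] L. Fang, Y. Liu, and H. van Ditmarsch. Forgetting in multi-agent modal logics. *Artificial Intelligence*, 266, 2019.

[7] D. M. Gabbay, A. Kurucz, F. Wolter, and M. Zakharyaschev. *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier, 2003.

[8] J. Y. Halpern. Alternative semantics for unawareness. *Games and Economic Behavior*, 37(2), 2001.

[9] W. H. Holliday, T. Hoshi, and T. F. Icard III. A uniform logic of information dynamics. In *Advances in Modal Logic 9*, 2012.

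[10] W. H. Holliday, T. Hoshi, and T. F. Icard III. Information dynamics and uniform substitution. *Synthese*, 190:31–55, 2013.

[11] P. Pawlowski. Medvedev logic is not decidable. It is $\Pi^0_1$-complete. Who would have guessed? arXiv:2609.11576, 2026.

[12] H. van Ditmarsch and T. French. Becoming aware of propositional variables. In *Proceedings of ICLA*, 2011.

[13] H. van Ditmarsch, T. French, F. R. Velázquez-Quesada, and Y. N. Wáng. Knowledge, awareness, and bisimulation. In *Proceedings of TARK*, 2013. arXiv:1310.6410.

[14] H. van Ditmarsch, T. French, F. R. Velázquez-Quesada, and Y. N. Wáng. Implicit, explicit and speculative knowledge. *Artificial Intelligence*, 256:35–67, 2018.

[15] A. Visser. Uniform interpolation and layered bisimulation. In *Gödel '96*, Lecture Notes in Logic 6, 1996.
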